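# A Counting Proof of Convergence for Adaptive Branch and Bound with the Product of Two Affine Fractional Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Muu, Tam and Schaible for their algorithm minimizing the product of two affine fractional functions, with positive denominators, over a compact convex set. One inequality is summed over the intervals produced by the algorithm. This also bounds the optimality gap by an explicit multiple of $1/(k+2)$, with the best possible constant. The same count proves the first two assertions of their theorem on programs with a product constraint. The third assertion of that theorem, on upper bounds, is shown to be false.

**Key words:** Product of two fractional functions, branch and bound, adaptive branching, convergence rate.

## 1. Introduction

Convergence of a branch and bound method is easy to establish when the branching rule forces the subdivided sets to shrink to points. An adaptive rule places its cut according to the solution of a relaxed problem. The cut may then fall very near the boundary, and a separate argument is needed.

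Muu, Tam and Schaible [4], building on Muu and Oettli [3], used such a rule to minimize the product of two affine fractional functions. Their main result [4, Theorem 1] is the convergence of both the lower and the upper bounds to the optimal value. Their proof extracts an infinite nested sequence of intervals. It distinguishes cases according to the side of the cut on which this sequence continues and the order of the two points defining the cut, and then passes to convergent subsequences. Adaptive bisection of boxes in general is treated by Tuy [7].

In this paper we prove the same theorem, for the same algorithm and under the same hypotheses, without nested sequences, case distinctions or extraction of subsequences. We observe that *both* parts of a subdivided interval have length at least a fixed multiple of the current optimality gap. The lengths of all the pieces have a fixed sum, so the gap is $O(1/k)$.

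Counting disjoint pieces is a familiar device. The closest use known to us is by Wang, Wang and Xia [8, Theorem 3], who count intervals to obtain an $O(1/\varepsilon)$ iteration bound for midpoint bisection in another fractional program. Disjoint boxes play a similar role for the polyblock method (see, e.g., [5, Theorem 1]). The algorithms below, and the estimate of the gap by the error at the relaxed solution, come from [4]. What we add is that the adaptive cut turns this estimate into a lower bound on the length of every piece, so that a count applies.

Section 2 contains the complete proof of the main theorem. Section 3 applies the count to the second algorithm of [4]. Section 4 shows that the rate in Section 2 is sharp and that part (iii) of [4, Theorem 2] fails. No result from the references is used in the proofs.

## 2. Convergence of the Algorithm for Minimizing the Product

Let $D\subset R^n$ be nonempty, compact and convex, and let $f_1,\dots,f_4$ be affine, with $f_2,f_4>0$ on $D$. Write $g:=f_1/f_2$ and $h:=f_3/f_4$. The problem is

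$$f_*:=\min\{f(x):=g(x)h(x) : x\in D\}. \tag{P}$$

No sign condition is imposed on $g$ or $h$. The set $I_0:=g(D)$ is a compact interval. With $|I|$ denoting the length of $I$, put

$$L:=|I_0|,\qquad M:=\max_{x\in D}|h(x)|.$$

For $I=[a,b]\subseteq I_0$ let $D(I):=\{x\in D: g(x)\in I\}$, a nonempty compact set. To *evaluate* $I$ is to find a solution of each of the two programs

$$\min\{t\,h(x):x\in D(I)\}\qquad (t=a,\,b).$$

The smaller optimal value is denoted by $\beta(I)$. An endpoint $\xi$ giving this value and the corresponding solution $w$ are recorded. Since $t\,h(x)$ is linear in $t$,

$$\beta(I)=\min\{t\,h(x): t\in I,\ x\in D(I)\}.$$

The choice $t=g(x)$ is allowed here, and shrinking $I$ shrinks the set over which we minimize. Hence

$$\beta(I)\leqslant f(x)\ \text{ for } x\in D(I),\qquad \beta(I)\leqslant\beta(J)\ \text{ for } J\subseteq I. \tag{1}$$

ALGORITHM 1 (Muu, Tam and Schaible [4])

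*Initialization.* Evaluate $I_0$, and let $x^0$ be the better, for $f$, of the two points found. Put $\alpha_0:=f(x^0)$, $\beta_0:=\beta(I_0)$ and $\mathcal M_0:=\{I_0\}$.

*Iteration* $k$ $(k=0,1,\dots)$.

(a) Stop if $\alpha_k\leqslant\beta_k$.

(b) Let $(\xi_k,w^k)$ be the pair recorded for $I_k$, so that $\beta_k=\xi_kh(w^k)$. Cut $I_k$ at the point $(\xi_k+g(w^k))/2$ into two closed intervals $I_k^-$ and $I_k^+$.

(c) Evaluate both parts. Let $x^{k+1}$ be the best of $x^k$ and the new points, and put $\alpha_{k+1}:=f(x^{k+1})$. Obtain $\mathcal M_{k+1}$ from $\mathcal M_k$ by replacing $I_k$ with its two parts and then discarding every $I$ with $\beta(I)>\alpha_{k+1}$.

(d) Choose $I_{k+1}\in\mathcal M_{k+1}$ with least bound, and put $\beta_{k+1}:=\beta(I_{k+1})$.

Assertions (i) and (ii) below form Theorem 1 of [4]. The estimate (2) is additional.

THEOREM 1. *Let Algorithm 1 be applied to (P) under the assumptions above.*

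*(i) If it stops at iteration $k$, then $\alpha_k=\beta_k=f_*$ and $x^k$ is optimal.*

*(ii) If it never stops, then $\beta_k\nearrow f_*$, $\alpha_k\searrow f_*$, and every limit point of $\{x^k\}$ is optimal.*

*Moreover, at each iteration $k$ at which it does not stop,*

$$\alpha_k-\beta_k\leqslant\frac{2ML}{k+2}. \tag{2}$$

*Proof.* Let $x^*$ solve (P). By (1), an interval containing $g(x^*)$ has bound at most $f_*$, so it is never discarded. If it is cut, one of its parts contains $g(x^*)$. Every $\mathcal M_k$ therefore has such a member, and

$$\beta_k\leqslant f_*\leqslant f(x^k)=\alpha_k. \tag{3}$$

This proves (i). The $\alpha_k$ are nonincreasing by construction. The $\beta_k$ are nondecreasing by (1), since each member of $\mathcal M_{k+1}$ lies in a member of $\mathcal M_k$.

Suppose that iteration $k$ does not stop. Let $j\leqslant k$, and let $J$ be either part of $I_j$. The cut was made midway between the points $\xi_j$ and $g(w^j)$ of $I_j$, so $|g(w^j)-\xi_j|\leqslant 2|J|$. Also $\alpha_k\leqslant f(w^j)$, because $w^j$ is among the points already found. Thus

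$$\alpha_k-\beta_k\ \leqslant\ f(w^j)-\beta_j\ =\ \big(g(w^j)-\xi_j\big)\,h(w^j)\ \leqslant\ 2M|J|. \tag{4}$$

The cuts of iterations $0,\dots,k$ divide $I_0$ into $k+2$ pieces, counting the discarded ones, and each piece is such a $J$. Summing (4) over the pieces gives

$$(k+2)(\alpha_k-\beta_k)\leqslant 2ML,$$

which is (2).

If the algorithm never stops, (2) and (3) show that $\beta_k$ and $\alpha_k=f(x^k)$ tend to $f_*$. Since $D$ is closed and $f$ is continuous, every limit point of $\{x^k\}$ solves (P). ∎

REMARKS. (1) The proof also covers midpoint bisection, since each half $J$ of $I_j$ again satisfies $|g(w^j)-\xi_j|\leqslant2|J|$.

(2) One may add a continuous function $q$ on $D$ to the objective of (P) and to the objectives of the bounding programs. It cancels in (4), so Theorem 1 remains true. This includes the extension with a third affine fractional term suggested in [4], provided its denominator does not vanish on $D$.

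## 3. Convergence of the Algorithm for Programs with a Product Constraint

Keep $D,g,h,I_0,L,M$ and $D(I)$ as in Section 2. Let $f_5,f_6$ be affine with $f_6>0$ on $D$, and let $\sigma\in R$. We now consider

$$f_*:=\min\left\{f(x):=\frac{f_5(x)}{f_6(x)} : x\in D,\ \ v(x):=g(x)h(x)+\sigma\leqslant0\right\}, \tag{$P_1$}$$

where a minimum over the empty set is $+\infty$. To evaluate $I=[a,b]$ is now to solve

$$\min\{f(x):x\in D(I),\ t\,h(x)+\sigma\leqslant0\}\qquad(t=a,\,b). \tag{5}$$

Again $\beta(I)$ is the smaller value, and a pair $(\xi,w)$ attaining it is recorded if it is finite. The inequality $t\,h(x)+\sigma\leqslant 0$ holds for some $t\in I$ exactly when it holds at an endpoint of $I$. Hence (1) remains valid, with $x$ restricted to feasible points of $(P_1)$.

ALGORITHM 2 (Muu, Tam and Schaible [4])

*Initialization.* Put $\Gamma_0:=\{I_0\}$ and take an initial upper bound for $f_*$, possibly $+\infty$.

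*Iteration* $k$ $(k=0,1,\dots)$.

(a) Evaluate the new members of $\Gamma_k$. Let $x^k$ be the best feasible point found so far, if there is one. Let $\alpha_k$ be the least of the initial bound and the values of $f$ at the feasible points found.

(b) Choose $I_k\in\Gamma_k$ with least bound, and put $\beta_k:=\beta(I_k)$. Stop if $\alpha_k\leqslant\beta_k$.

(c) Let $(\xi_k,w^k)$ be the pair recorded for $I_k$. Cut $I_k$ at $(\xi_k+g(w^k))/2$, and replace it with its two parts to obtain $\Gamma_{k+1}$.

REMARK. In [4] the intervals with $\beta(I)\geqslant\alpha_k$ are set aside before the selection, and the method stops when none remains. This gives the same selections and the same stopping test. The form above also defines $\beta_k$ at the last iteration.

The next theorem contains parts (i) and (ii) of [4, Theorem 2], whose proof is not written out there.

THEOREM 2. *Let Algorithm 2 be applied to $(P_1)$ under the assumptions above.*

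*(i) If it stops at iteration $k$, then $\alpha_k=\beta_k=f_*$, where the value $+\infty$ signifies infeasibility.*

*(ii) If it never stops, then $(P_1)$ is feasible, $\beta_k\nearrow f_*$, and some limit point of $\{w^k\}$ is optimal. Moreover, for every $k$,*

$$0<\min_{j\leqslant k}v(w^j)\leqslant\frac{2ML}{k+2}. \tag{6}$$

*Proof.* The family $\Gamma_k$ covers $I_0$ and is refined by $\Gamma_{k+1}$. By (1), $\beta_k\leqslant f_*\leqslant\alpha_k$ and the $\beta_k$ are nondecreasing. This proves (i).

Suppose that the algorithm never stops. Then $f(w^j)=\beta_j<\alpha_j$, so $w^j$ is infeasible. Since $\xi_jh(w^j)+\sigma\leqslant0$, either part $J$ of $I_j$ satisfies

$$0<v(w^j)\leqslant\big(g(w^j)-\xi_j\big)\,h(w^j)\leqslant2M|J|.$$

Summing over the $k+2$ members of $\Gamma_{k+1}$ gives (6). The positive numbers $v(w^k)$ thus have a subsequence tending to zero. By compactness, $\{w^k\}$ has a limit point $w\in D$ with $v(w)=0$. This point is feasible, and

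$$f_*\leqslant f(w)=\lim_k\beta_k\leqslant f_*.\qquad ∎$$

## 4. Two Examples

EXAMPLE 1 (the estimate (2) is sharp). In (P) take $D=[1,1+L]$ with $L>0$, $g(x)=x$ and $h(x)=1/x$. Then $M=1$, $f\equiv1$ and $\alpha_k=1$.

For $a<b$ we have $\beta([a,b])=a/b<1$, attained only at $(\xi,w)=(a,b)$. So Algorithm 1 always cuts at the midpoint, discards nothing and never stops.

Let $k=2^m-2$ with $m\geqslant1$. The $2^m-1$ members of $\mathcal M_k$ have lengths of the form $L/2^i$, with sum $L$. One of them, say $[a,b]$, is longer than $L/2^m$, and so has length at least $2L/2^m$. Therefore

$$\alpha_k-\beta_k\geqslant\frac{b-a}{b}\geqslant\frac1{1+L}\cdot\frac{2ML}{k+2}.$$

Thus the order $1/k$ in (2) cannot be improved. Since $L$ may be arbitrarily small, neither can the constant 2.

EXAMPLE 2 (the upper bounds of Algorithm 2 need not converge to $f_*$). Part (iii) of [4, Theorem 2] asserts that, once a feasible point has been found, $\alpha_k\searrow f_*$ and the limit points of $\{x^k\}$ are optimal. Upper bounds are known to cause difficulty under nonconvex constraints [1], as are isolated feasible points [2, 6]. We use such a point to refute the assertion. Consider

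$$\min\{-x_1: x\in D,\ x_1x_2\leqslant1\},$$

$$D:=\{x\in R^2: 0\leqslant x_1\leqslant3,\ \ 1\leqslant x_2\leqslant3,\ \ 4x_1+3x_2\geqslant7\},$$

with $g(x)=x_1$, $h(x)=x_2$, $\sigma=-1$ and initial upper bound $+\infty$. Here $I_0=[0,3]$.

A feasible point has $x_1\leqslant1$, with equality only at $p:=(1,1)$. If $x\in D$ and $3/4<x_1<1$, then

$$x_1x_2-1\geqslant\frac{x_1(7-4x_1)}3-1=\frac{(1-x_1)(4x_1-3)}3>0.$$

Hence $f_*=f(p)=-1$, while $f\geqslant-3/4$ at every other feasible point.

Let $I=[a,b]\subseteq I_0$ with $a\ne1$ and $b\ne1$. There are three possibilities.

- If $a>1$, both programs (5) are infeasible.
- If $b<1$, then $\beta(I)\geqslant-b>-1$ and $p\notin D(I)$.
- If $a<1<b$, the program with $t=b$ is infeasible. The program with $t=a$ admits the point $(b,1)$, so all its solutions have $x_1=b$. Thus $\beta(I)=-b<-1$, $\xi=a$ and $g(w)=b$.

In no case is $p$ returned. As long as 1 is not an endpoint, the algorithm selects the interval containing 1, does not stop, and cuts that interval at its midpoint. By induction all endpoints have the form $3i/2^m$ with integers $i,m\geqslant0$, and no such number equals 1. So the run is infinite and never finds $p$.

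The first two cuts are at $3/2$ and $3/4$, so iteration 2 evaluates $[0,3/4]$. Its program with $t=3/4$ requires

$$x_1\leqslant3/4,\qquad x_2\leqslant4/3,\qquad 4x_1+3x_2\geqslant7.$$

Its only solution is $(3/4,4/3)$, which is feasible for $(P_1)$. Consequently

$$\alpha_k=f(x^k)=-3/4>-1=f_*\qquad\text{for all }k\geqslant2,$$

however ties in the subproblems are resolved. A feasible point has been found, yet $\alpha_k$ does not tend to $f_*$ and no limit point of $\{x^k\}$ is optimal. This does not affect Theorem 1, where every point returned by a bounding program is feasible.
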